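# THE TOTAL ERROR OF APPROXIMATE BAYESIAN INFERENCE: A SHARP BOUND FOR ALL POLICIES AND ALL HORIZONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A decision-maker who replaces every posterior by a moment-matched normal distribution makes plans in a model that differs from the true one. We compare the two models as joint laws of the unknown parameter and the entire infinite history. For censored normal and similar observations, their squared Hellinger distance is at most a constant times the trace of the prior covariance. The constant does not depend on the dimension, the horizon or the adaptive sampling policy, and the order is sharp. The bound comes from an inequality between relative entropy and the Robbins-Monro sum of squared stepsizes. It yields horizon-free guarantees for policies computed from approximate beliefs. It also implies that, for any prior density, a fixed finite normal mixture tracks the exact posterior forever with high probability. Finally, we prove that, under any policy, consistent approximate beliefs automatically merge with the exact posterior in total variation.

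## 1 INTRODUCTION

We study sequential decision problems in which a parameter is learned from censored observations. After each observation, the posterior is replaced by the normal distribution with the same mean and covariance. This is known as moment matching, or assumed density filtering. Problems that call for such an approximation include the following:

- A market-maker chooses quotes and learns about an asset from the resulting trades (Das and Magdon-Ismail 2009).
- A seller chooses prices and learns about demand from accepted and rejected offers (Qu, Ryzhov, and Fu 2013).
- An analyst divides a simulation budget among correlated alternatives, and each run reports only whether a target was met.

In these problems the beliefs have two uses. They estimate the parameter, and they serve as the state of a planning model. A dynamic program or a value-of-information calculation forecasts future observations from the approximate beliefs as though those beliefs were exact. To justify this, one must compare the approximate and exact models under every policy that the planner might consider.

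Existing theory mostly concerns the first use. Opper (1998) argued that moment matching is efficient provided that it converges. Chen and Ryzhov (2016, 2020) asked whether repeated approximation causes error to compound. They proved consistency for several schemes by treating the posterior variance as the stepsize of a stochastic approximation algorithm. Lee, Choi, and Chae (2025) proved an online Bernstein-von Mises theorem for growing mini-batches. Lee et al. (2026) obtained a one-pass version for a Newton-type update, assuming a batch warm start, independent observations, and information that grows linearly in every direction. Ohn (2026) converts a given posterior tracking error into a bound on predictive regret.

Guarantees relevant to the second use have relied on mixing of a hidden state (Boyen and Koller 1998) or on discounting (Zhou, Fu, and Marcus 2010), or have grown with the horizon (Liu et al. 2022). A static parameter does not mix. The law obtained by simulating a learner from its own forecasts also underlies martingale posteriors (Fong, Holmes, and Walker 2023). For variational forecasts, Battaglia et al. (2026) compare the resulting distribution with the exact posterior in a normal location model, and leave non-conjugate models open.

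Section 2 defines the two models in a simple example and shows how the errors of different stages interact. Section 3 contains the main results. Theorems 1 and 2 bound the distance between the models, uniformly over policies, horizons and dimensions. Theorem 3 shows that consistency, the property studied by Chen and Ryzhov, is equivalent to asymptotic exactness of the whole belief. No projection, warm start or rate of exploration is required. Section 4 proves sharpness and gives applications to planning, to arbitrary priors, and to ranking and selection. Section 5 concludes.

## 2 MOTIVATING EXAMPLE: TWO MODELS OF CENSORED BINARY OBSERVATIONS

Let $\theta\sim\mathcal N(0,\sigma^2)$ with $\sigma\le1$. At stage $n$ we choose a threshold $b_n$ and observe $Y_n=\operatorname{sign}(\theta+\epsilon_n-b_n)$, where the $\epsilon_n$ are independent standard normals. If the current belief is $\mathcal N(\mu_{n-1},\alpha_n)$, the predicted probability of the outcome $Y_n$ is

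$$Z_n=\Phi(z_n),\qquad z_n=Y_n\frac{\mu_{n-1}-b_n}{\sqrt{1+\alpha_n}}.$$

With $v=\phi/\Phi$, moment matching gives

$$\mu_n=\mu_{n-1}+\alpha_n\frac{Y_nv(z_n)}{\sqrt{1+\alpha_n}},\qquad \alpha_{n+1}=\alpha_n-\alpha_n^2\,\frac{v(z_n)(v(z_n)+z_n)}{1+\alpha_n}.\tag{1}$$

This is the example of Chen and Ryzhov (2016), with stepsize $\alpha_n$.

The experiment can be simulated in two ways. Under the *exact model* $P$, we draw $\theta$ once and generate all observations from it. Under the *approximate model* $Q$, we draw each observation with its predicted probability, apply (1), and draw $\theta$ from the final belief. A planner who uses the belief parameters as a state variable is optimizing under $Q$.

To compare them, take $N=\lceil\sigma^{-2}\rceil$ observations with the rule

$$b_n=\mu_{n-1}-\sqrt{1+\alpha_n}.\tag{2}$$

The mean and variance of $\theta$ agree under $P$ and $Q$. For the third moment, note that a Bayes update preserves expectations on average. The normal approximation then removes the third central moment of the updated belief, which is $\alpha_n^3\,\partial^3\log Z_n/\partial\mu_{n-1}^3$. Under $Q$, the outcome $Y_n=1$ has probability $p=\Phi(1)$, and averaging gives

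$$\mathbf E_Q\theta^3=\eta\,\mathbf E_Q\sum_{n=1}^N\frac{\alpha_n^3}{(1+\alpha_n)^{3/2}},\qquad \eta=\frac{\phi(1)^2}{p(1-p)}\left(\frac{2\phi(1)(2p-1)}{p(1-p)}-3\right)\approx-0.23.\tag{3}$$

Thus $\theta$ has skewness of order $\sigma$ under $Q$, which suggests a relative entropy of order $\sigma^2$.

A single approximation has relative entropy $O(\alpha_n^3)$, and these terms sum only to $O(\sigma^4)$. The larger error comes from the roughly $N^2$ pairs of stages, each contributing $O(\sigma^6)$. Its order is that of $\sum_n\alpha_n^2$, the sum in the Robbins-Monro stepsize condition. We now show that this sum controls the error in general.

## 3 A GENERAL COMPARISON OF THE APPROXIMATE AND EXACT MODELS

Let $\theta$ belong to a separable Hilbert space $\mathcal H$, with inner product written $x^T\theta$. The prior is $q_0=\mathcal N(\mu_0,\Sigma_0)$, where $\Sigma_0$ is positive definite with finite trace. A decision $a$ has a feature vector $x(a)$ with $0<\|x(a)\|\le1$. It produces an observation with density $\exp(-\ell(y,a,x(a)^T\theta))$ relative to a measure that does not depend on $\theta$. Decisions and observations take values in standard Borel spaces.

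A *policy* is any measurable, possibly randomized, rule that uses the history $h_{n-1}=(a_1,Y_1,\ldots,a_{n-1},Y_{n-1})$ to choose $a_n$ or to stop. After stopping, the beliefs stay fixed and later stages are omitted from all sums. Let $\mathcal F_n=\sigma(h_n)$, and write $q(f)=\int f\,dq$.

Given the belief $q_{n-1}=\mathcal N(\mu_{n-1},\Sigma_{n-1})$, put $x_n=x(a_n)$, $\ell_n=\ell(Y_n,a_n,\cdot)$, and

$$u_n=x_n^T\theta,\qquad m_n=x_n^T\mu_{n-1},\qquad \alpha_n=x_n^T\Sigma_{n-1}x_n.$$

Bayes' rule gives $\tilde q_n=Z_n^{-1}e^{-\ell_n(u_n)}q_{n-1}$. The new belief $q_n$ is the normal law with the mean and covariance of $\tilde q_n$. Both operations change only the marginal law of $u_n$. Write the mean and variance of $u_n$ under $\tilde q_n$ as $m_n+\alpha_ng_n$ and $\bar\alpha_n$, and let $w_n=1/\bar\alpha_n-1/\alpha_n$ be the gain in precision. Then

$$\mu_n=\mu_{n-1}+g_n\Sigma_{n-1}x_n,\qquad \Sigma_n=\Sigma_{n-1}-\tau_n\Sigma_{n-1}x_nx_n^T\Sigma_{n-1},\qquad \tau_n=\frac{w_n}{1+w_n\alpha_n}.\tag{4}$$

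We impose two conditions. The first says that the likelihood is smooth and log-concave.

**Assumption 1** For all $(y,a)$, the function $\ell(y,a,\cdot)$ is $C^3$, with $0\le\ell''\le L$ and $|\ell'''|\le\kappa$.

The constant $\kappa$ measures the departure from conjugacy. Lemma 1 below shows that $0\le w_n\le L$. The second condition says that observations are informative on bounded sets.

**Assumption 2** For each $M$ there is $\omega_M>0$ such that, for all $(y,a)$, we have $\ell''(y,a,u)\ge\omega_M$ when $|u|\le M$, and the precision gain satisfies $w\ge\omega_M$ when $|m|\le M$ and $0<\alpha\le M$.

Section 4.1 verifies both conditions for censored normal observations with bounded thresholds.

Fix a policy. Let $P_n$ be the exact joint law of $(h_n,\theta)$, and let $\pi_n$ be the exact posterior. Let $Q_n$ be the joint law under which each $Y_k$ is drawn from the predictive density $Z_k$, and $\theta$ is then drawn from $q_n$. We drop the subscript when the horizon is clear.

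Under $Q$, the average of $\tilde q_n$ given $\mathcal F_{n-1}$ is $q_{n-1}$. Hence $(\mu_n)$ is a martingale and

$$\mathbf E_Q\|\mu_n-\mu_0\|^2+\mathbf E_Q\operatorname{tr}\Sigma_n=\operatorname{tr}\Sigma_0.\tag{5}$$

So $\mu_n$ converges almost surely, while the decreasing sequence $\Sigma_n$ converges in trace norm. We define $Q_\infty$ by drawing $\theta$ from the limiting normal law.

Write $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and recall that $d_{TV}^2\le d_H^2\le\mathrm{KL}$. The main results are as follows.

**Theorem 1** Suppose that Assumption 1 holds, and that under the given policy every observation has $w_k\ge\omega>0$. Let $\beta=1/\omega+\|\Sigma_0\|$. Then, for all $n\le\infty$,

$$\mathrm{KL}(Q_n\,\|\,P_n)\ \le\ \frac{\kappa^2\beta}{3}\,\mathbf E_Q\sum_{k\le n}\alpha_k^2\ \le\ \frac{\kappa^2\beta^2}{3}\operatorname{tr}\Sigma_0 .$$

**Theorem 2** Suppose that Assumptions 1-2 hold. Let $M\ge\|\mu_0\|+1$ and $C_M=3+\kappa^2(1+1/\omega_M)^2$. Then, for every policy and all $n\le\infty$,

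$$d_H^2(P_n,Q_n)\le C_M\operatorname{tr}\Sigma_0 .$$

Moreover, $Q_\infty\ll P_\infty$ for every policy, however large $\operatorname{tr}\Sigma_0$ may be.

The bound is small when the prior is narrow relative to the noise. Section 4.3 uses it to handle arbitrary priors. The next theorem applies to a single normal prior of any size. Let $\Lambda_n$ be the likelihood ratio $dQ/dP$ on $\mathcal F_n$, and let $\mathcal L=\{\Sigma_n\to0\}$.

**Theorem 3** Suppose that Assumptions 1-2 hold and $\mathcal H=\mathbb R^d$. For every policy, the following are equivalent $P$-almost surely on $\mathcal L$:

1. $\mu_n\to\theta$;
2. $\Lambda_n$ has a strictly positive limit;
3. $d_{TV}(\pi_n,q_n)\to0$.

If $P(\mathcal L\cap\{\mu_n\to\theta\})=1$, then $P_\infty$ and $Q_\infty$ have the same null sets.

The event $\mathcal L\cap\{\mu_n\not\to\theta\}$ is null under $Q_\infty$. By Theorem 2, its true probability is therefore at most $C_M\operatorname{tr}\Sigma_0$.

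### 3.1 The Error Of One Approximation

We use the inequality of Brascamp and Lieb (1976): for a density $e^{-U}$ on an interval with $U''>0$, one has $\operatorname{Var}F\le\mathbf E(F'^2/U'')$. Dehaene and Barthelmé (2015) used such inequalities to study expectation propagation. We combine this one with Stein's method in the semigroup form of Barbour (1990).

**Lemma 1** Let $\ell$ satisfy Assumption 1, and let $\tilde q\propto e^{-\ell}\mathcal N(m,\alpha)$ have mean $\bar m$ and variance $\bar\alpha$. Put $q=\mathcal N(\bar m,\bar\alpha)$ and $\psi=\log(q/\tilde q)$.

(a) The precision gain $w=1/\bar\alpha-1/\alpha$ lies in $[0,L]$.

(b) For every $f\in C^3$ with bounded third derivative,
$$|q(f)-\tilde q(f)|\le\tfrac13\kappa\,\alpha^2\bar\alpha\,\|f'''\|_\infty.$$
In particular, $\mathrm{KL}(q\|\tilde q)+\mathrm{KL}(\tilde q\|q)\le\kappa^2\alpha^3/3$.

(c) For a constant $C$ depending only on $\kappa$ and an upper bound on $\alpha$,
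$$|\psi'(u)|\le C\big((u-\bar m)^2+\alpha\big),\qquad|\psi(u)|\le C\big(|u-\bar m|^3+\alpha^{3/2}\big).$$

*Proof.* Translate so that $\bar m=0$, and let $X\sim\tilde q=e^{-U}$. Since $U''\ge1/\alpha$, we have $\operatorname{Var}F(X)\le\alpha\mathbf EF'(X)^2$. This gives $\bar\alpha\le\alpha$ and $\mathbf EX^4\le5\alpha^2$. Applying it to $F(u)-u\,\mathbf EF'(X)$, and then to $F'$, shows that

$$\inf_{A\text{ affine}}\|F-A\|_{L^2(\tilde q)}\le\alpha\|F''\|_\infty.\tag{6}$$

We have $\psi'(u)=U'(u)-u/\bar\alpha$ and $\psi'''=\ell'''$. Integration by parts gives

$$\mathbf E[\psi'(X)F(X)]=\mathbf E[F'(X)-XF(X)/\bar\alpha].\tag{7}$$

The right side vanishes for affine $F$. So $\psi'$ is orthogonal to the affine functions, and (6) gives $\|\psi'\|_{L^2(\tilde q)}\le\alpha\kappa$. Taking $F=\psi'$ in (7) yields $\mathbf E\psi''=\mathbf E\psi'^2\in[0,\alpha^2\kappa^2]$. Since $\psi''=\ell''-w$, part (a) follows.

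For (b), let $\xi\sim q$ and define

$$F(u)=-\int_0^\infty e^{-t}\,\mathbf Ef'\big(e^{-t}u+\sqrt{1-e^{-2t}}\,\xi\big)\,dt.$$

This solves the Stein equation $\bar\alpha F'-uF=f-q(f)$, and $\|F''\|_\infty\le\|f'''\|_\infty/3$. By (7), orthogonality and (6),

$$|\tilde q(f)-q(f)|=\bar\alpha\,|\mathbf E\psi'F|\le\bar\alpha\cdot\alpha\kappa\cdot\alpha\|f'''\|_\infty/3.$$

The entropy bound is the case $f=\psi$.

For (c), the bounds on $\mathbf E\psi''$ and $\psi'''$ give $|\psi''(u)|\le\alpha^2\kappa^2+\kappa(|u|+\sqrt\alpha)$. Integrate from $X$ to $u$, take expectations, and use $\mathbf E\psi'=0$. This bounds $\psi'$. Repeating the step with $|\mathbf E\psi|\le\kappa^2\alpha^3/3$ bounds $\psi$. ∎

### 3.2 Proofs Of Theorems 1 And 2

*Proof of Theorem 1.* Write $\log(dq_k/d\tilde q_k)=\psi_k(u_k)$, with $\psi_k$ as in Lemma 1. The policy contributes the same factors to both laws, so for finite $n$,

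$$\frac{dQ_n}{dP_n}=\frac{dq_n}{dq_0}\prod_{k\le n}Z_ke^{\ell_k(u_k)}=e^{\Psi_n(\theta)},\qquad \Psi_n(t)=\sum_{k\le n}\psi_k(x_k^Tt).\tag{8}$$

Let $D_n=\mathrm{KL}(Q_n\|P_n)=\mathbf E_Q\,q_n(\Psi_n)$. If $h_j$ is drawn under $Q$ and $\theta$ is drawn from $\tilde q_j$, then $(h_{j-1},\theta)$ has law $Q_{j-1}$. Therefore $\mathbf E_Q\tilde q_j(\Psi_{j-1})=D_{j-1}$, and

$$D_j-D_{j-1}=\mathbf E_Q\Big[\mathrm{KL}(q_j\|\tilde q_j)+\sum_{k<j}(q_j-\tilde q_j)\big(\psi_k(u_k)\big)\Big].\tag{9}$$

The terms in brackets are bounded by deterministic constants, as we show next. By induction, every $D_j$ is finite and the calculation is justified.

Let $K_{kj}=x_k^T\Sigma_{j-1}x_j$. Under each of $q_{j-1}$, $\tilde q_j$ and $q_j$, we can write $u_k=(K_{kj}/\alpha_j)u_j+\xi$, where $\xi$ is independent of $u_j$ and has the same normal law in all three cases. The function $u\mapsto\mathbf E\psi_k(K_{kj}u/\alpha_j+\xi)$ has third derivative at most $\kappa|K_{kj}|^3/\alpha_j^3$ in absolute value. Lemma 1(b) and (9) give

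$$D_n\le\frac{\kappa^2}{3}\,\mathbf E_Q\Big[\sum_{j\le n}\alpha_j^3+\sum_{k<j\le n}\frac{|K_{kj}|^3}{1+w_j\alpha_j}\Big].\tag{10}$$

We control the double sum with two inequalities that hold along every history:

$$\sum_{j>k}\tau_jK_{kj}^2\le\alpha_k,\qquad\qquad\sum_{k<j}w_kK_{kj}^2\le\alpha_j.\tag{11}$$

The first holds because, by (4), $\tau_jK_{kj}^2$ is the decrease of $x_k^T\Sigma x_k$ at stage $j$. For the second, let $W=\sum_{k<j}w_kx_kx_k^T$ and $S=\Sigma_0^{1/2}$. The Sherman-Morrison formula gives $\Sigma_{j-1}=S(I+SWS)^{-1}S$. It follows that $\Sigma_{j-1}W\Sigma_{j-1}\preceq\Sigma_{j-1}$, and we evaluate both sides at $x_j$.

Since the covariances decrease, $|K_{kj}|\le(\alpha_k+\alpha_j)/2$. Also, $1/(1+w_j\alpha_j)$ is bounded both by $\tau_j/\omega$ and by $w_k/\omega$. Hence

$$\sum_{k<j\le n}\frac{|K_{kj}|^3}{1+w_j\alpha_j}\le\frac1{2\omega}\sum_{k<j\le n}(\alpha_k\tau_j+\alpha_jw_k)K_{kj}^2\le\frac1\omega\sum_{k\le n}\alpha_k^2.$$

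Together with $\alpha_j\le\|\Sigma_0\|$, this proves the first inequality of the theorem. The second follows by summing

$$\alpha_k^2\le\|\Sigma_{k-1}x_k\|^2=\frac{\operatorname{tr}\Sigma_{k-1}-\operatorname{tr}\Sigma_k}{\tau_k}\le\beta(\operatorname{tr}\Sigma_{k-1}-\operatorname{tr}\Sigma_k).$$

For the infinite horizon, fix $j$. As $n\to\infty$, the law of $(h_j,\theta)$ under $Q_n$ converges weakly to its law under $Q_\infty$. By data processing and lower semicontinuity, the relative entropy of this limit with respect to $P_j$ is at most $\sup_nD_n$. Letting $j\to\infty$ completes the proof. ∎

*Proof of Theorem 2.* Since $d_H^2\le2$, we may assume $\operatorname{tr}\Sigma_0\le1$ for the first claim. Modify the policy so that it stops as soon as $\|\mu_k\|>M$, and denote the resulting laws by $P'_n,Q'_n$. Theorem 1 applies with $\omega=\omega_M$ and gives

$$d_H^2(P'_n,Q'_n)\le\tfrac13\kappa^2(1+1/\omega_M)^2\operatorname{tr}\Sigma_0.$$

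Let $B$ be the event that $\|\mu_k\|>M$ for some $k\le n$. The modification changes neither law outside $B$. By (5) and Doob's inequality, $Q'_n(B)=Q_n(B)\le\operatorname{tr}\Sigma_0$. Also,

$$P_n(B)=P_n'(B)\le2Q'_n(B)+2d_H^2(P'_n,Q'_n).$$

Therefore

$$d_H^2(P_n,Q_n)\le d_H^2(P_n',Q_n')+P_n(B)+Q_n(B)\le3d_H^2(P_n',Q_n')+3\operatorname{tr}\Sigma_0\le C_M\operatorname{tr}\Sigma_0.$$

For arbitrary $\Sigma_0$, make the same modification with any $M\ge\|\Sigma_0\|$. Theorem 1 gives $Q'_\infty\ll P'_\infty$, so $Q_\infty\ll P_\infty$ on the event $\{\sup_k\|\mu_k\|\le M\}$. As $M\to\infty$, these events increase to a set of $Q$-probability one. ∎

### 3.3 Proof Of Theorem 3

We need a variant of the elliptical potential lemma. See Carpentier, Vernade, and Abbasi-Yadkori (2020) for related inequalities.

**Lemma 2** Let $A_0\succ0$ and $A_k=A_{k-1}+x_kx_k^T$, where $\|x_k\|\le1$. For $p>1$,
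$$\sum_k(x_k^TA_k^{-1}x_k)^p\le\frac{\operatorname{tr}A_0^{1-p}}{p-1}.$$

*Proof.* Convexity of $A\mapsto\operatorname{tr}A^{1-p}$ gives $\operatorname{tr}A_{k-1}^{1-p}-\operatorname{tr}A_k^{1-p}\ge(p-1)x_k^TA_k^{-p}x_k$. Jensen's inequality and $\|x_k\|\le1$ give $x_k^TA_k^{-p}x_k\ge(x_k^TA_k^{-1}x_k)^p$. Now sum over $k$. ∎

Let $G_n=I+\sum_{k\le n}x_kx_k^T$, $\|t\|_n^2=t^TG_nt$ and $\gamma_k=x_k^TG_k^{-1}x_k$. Lemma 2 gives $\sum_k\gamma_k^{3/2}\le2d$ and $\sum_k\gamma_k^2\le d$.

*Step 1: the exact posterior.* Fix an integer $R$, and let $\mathbf E^R$ denote expectation under $P(\,\cdot\mid\|\theta\|<R)$. An event that is almost sure under each of these laws is almost sure under $P$. The posterior is now proportional to $e^{-U_n}$ on the ball of radius $R$, where

$$U_n(t)=\tfrac12(t-\mu_0)^T\Sigma_0^{-1}(t-\mu_0)+\sum_{k\le n}\ell_k(x_k^Tt).$$

By Assumption 2, $\nabla^2U_n\succeq cG_n$ on this ball for a deterministic $c>0$.

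Let $t_n$ minimize $U_n$ on the closed ball. Within the ball, $U_n(t)-\frac c2\|t-t_n\|_n^2$ is nondecreasing along every ray from $t_n$. Polar coordinates then show that, given $\mathcal F_n$, the variable $\|\theta-t_n\|_n$ is stochastically smaller than the norm of a $\mathcal N(0,I/c)$ vector. Thus

$$\mathbf E^R\big(\|\theta-t_n\|_n^4\mid\mathcal F_n\big)\le C.\tag{12}$$

Put $\rho_k=x_k^T(\theta-t_k)$. Since $|\rho_k|\le\gamma_k^{1/2}\|\theta-t_k\|_k$, we obtain

$$\mathbf E^R\sum_k\big(|\rho_k|^3+\rho_k^4\big)<\infty.\tag{13}$$

Next, write $x_k^T(t_n-t_k)=\rho_k-x_k^T(\theta-t_n)$. The left side is $\mathcal F_n$-measurable, so taking conditional expectations gives

$$\sum_{k\le n}\big(x_k^T(t_n-t_k)\big)^4\le8\,\mathbf E^R\Big(\sum_k\rho_k^4\,\Big|\,\mathcal F_n\Big)+C\sum_k\gamma_k^2.\tag{14}$$

By martingale convergence, the right side is almost surely bounded in $n$.

We have $\Sigma_n^{-1}=\Sigma_0^{-1}+\sum_{k\le n}w_kx_kx_k^T\preceq CG_n$, so $G_n^{-1}\to0$ on $\mathcal L$. By (12) and martingale convergence, the conditional variance of $\theta$ given $\mathcal F_\infty$ vanishes on $\mathcal L$, and $t_n\to\theta$ there. In particular, $t_n$ is eventually the unconstrained minimizer of $U_n$. Let $\theta^*$ be the limit of the unconstrained minimizers, or zero if there is no limit. Then $\theta^*$ is $\mathcal F_\infty$-measurable, and $\theta^*=\theta$ holds $P$-almost surely on $\mathcal L$.

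*Step 2: consistency forces a rate.* Fix a path in $\mathcal L$ on which $\mu_n\to\theta$ and the conclusions of Step 1 hold. Constants may now depend on the path. The means are bounded, so Assumption 2 gives $\Sigma_n^{-1}\succeq G_n/C$. Since $G_k\preceq2G_{k-1}$, it follows that $\alpha_k\le C\gamma_k$.

Let $\delta_n=t_n-\mu_n$, which tends to zero. We claim that $\|\delta_n\|_n$ is bounded. By (8), $\Psi_n(t)$ differs by a constant from $U_n(t)-\frac12(t-\mu_n)^T\Sigma_n^{-1}(t-\mu_n)$. Differentiating at $t_n$, for large $n$, gives

$$-\Sigma_n^{-1}\delta_n=\sum_{k\le n}\psi_k'(x_k^Tt_n)\,x_k.$$

Take the inner product with $\delta_n$ and apply Cauchy-Schwarz to obtain $\|\delta_n\|_n^2\le C\sum_{k\le n}\psi_k'(x_k^Tt_n)^2$. Now use Lemma 1(c) with $\bar m=x_k^T\mu_k$, the decomposition $t_n-\mu_k=(t_n-t_k)+\delta_k$, and (14). For some $C_1$ and all $n$,

$$\|\delta_n\|_n^2\le C_1\Big(1+\sum_{k\le n}(x_k^T\delta_k)^4\Big).\tag{15}$$

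Choose $\varepsilon>0$ with $4C_1d\varepsilon^2\le1/2$, and choose $N$ so that $\|\delta_k\|\le\varepsilon$ for $k>N$. Fix $n>N$ and let $\Delta=\max_{k\le n}\|\delta_k\|_k^2$, which we may assume is positive. Put $s=\Delta/\varepsilon^2$. For $N<k\le n$ we have $\delta_k^T(sI+G_k)\delta_k\le2\Delta$. By Lemma 2,

$$\sum_{N<k\le n}(x_k^T\delta_k)^4\le4\Delta^2\sum_k\big(x_k^T(sI+G_k)^{-1}x_k\big)^2\le\frac{4\Delta^2d}{s}=4d\varepsilon^2\Delta.$$

Substituting in (15) gives $\Delta\le C_2+\Delta/2$, where $C_2$ does not depend on $n$. This proves the claim.

Consequently $|x_k^T(\theta-\mu_k)|\le|\rho_k|+C\gamma_k^{1/2}$. Lemma 1(c) and (13) now give $\sum_k|\psi_k(u_k)|<\infty$.

*Step 3: statement 1 implies statement 2.* Let $\chi=\inf_{n\ge0}e^{\Psi_n(\theta)}\in[0,1]$. By Step 2, $\chi>0$ almost surely on $\mathcal L\cap\{\mu_n\to\theta\}$. By (8),

$$\Lambda_n=\mathbf E_P\big(e^{\Psi_n(\theta)}\mid\mathcal F_n\big)\ge\mathbf E_P(\chi\mid\mathcal F_n)\longrightarrow\mathbf E_P(\chi\mid\mathcal F_\infty).$$

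The last variable is almost surely positive on $\{\chi>0\}$. The nonnegative martingale $\Lambda_n$ therefore has a positive limit there.

*Step 4: statement 2 implies statement 3.* By Theorem 2, $Q\ll P$ on $\mathcal F_\infty$. The theorem of Blackwell and Dubins (1962) states that, in this situation, the total variation distance $r_n$ between the two conditional laws of the infinite history given $\mathcal F_n$ tends to zero $Q$-almost surely.

Given $\mathcal F_n$, the law $Q_\infty$ is the approximate model restarted from $q_n$. By Theorem 2, its $\theta$-marginal is within $(C_M\operatorname{tr}\Sigma_n)^{1/2}$ of $q_n$ in total variation, where we may take $M=1+\sup_k\|\mu_k\|$. Since $\theta=\theta^*$ on $\mathcal L$ under both models,

$$d_{TV}(\pi_n,q_n)\le P(\mathcal L^c\mid\mathcal F_n)+r_n+Q(\mathcal L^c\mid\mathcal F_n)+(C_M\operatorname{tr}\Sigma_n)^{1/2}.$$

All four terms tend to zero $Q$-almost surely on $\mathcal L$. Finally, a $Q$-null set of histories on which $\lim\Lambda_n>0$ is also $P$-null.

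*Step 5: the remaining claims.* By Step 1 and martingale convergence, $\pi_n$ converges weakly to the point mass at $\theta$, almost surely on $\mathcal L$. Statement 3 implies the same for $q_n$, which gives statement 1.

If $\mathcal L\cap\{\mu_n\to\theta\}$ has $P$-probability one, statement 2 and Theorem 2 show that the two laws of the history are equivalent. Under both models $\theta=\lim\mu_n$, so the joint laws are equivalent too. ∎

## 4 APPLICATIONS OF THE COMPARISON THEORY

Section 4.1 verifies the assumptions and proves sharpness. Section 4.2 treats planning, Section 4.3 treats arbitrary priors, and Section 4.4 treats ranking and selection.

### 4.1 Learning From Censored Normal Observations

Suppose that a decision specifies $x(a)$ and a nonempty finite set of thresholds in a fixed bounded interval. The thresholds divide the line into cells. We observe the cell containing a $\mathcal N(x(a)^T\theta,1)$ variable, and on designated cells we also observe its value. This covers the binary and market-making models of Chen and Ryzhov (2016), now with adaptive thresholds, as well as probit and Tobit regression.

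An exactly observed value has $\ell''=w=1$. For a cell $I$, let $V(I)$ be the variance of a standard normal restricted to $I$. Then $\ell''(u)=1-V(I-u)$, and $-\ell'''(u)$ is the corresponding third central moment. The Brascamp-Lieb and Cauchy-Schwarz inequalities give Assumption 1 with $L=1$ and $\kappa=2$. Furthermore,

$$w\ge\tau=-\frac{\partial^2\log Z}{\partial m^2}=\frac{1-V\big((I-m)/\sqrt{1+\alpha}\big)}{1+\alpha}.\tag{16}$$

We have $V(I)<1$ for $I\neq\mathbb R$, and $V$ extends continuously to half-lines and single points. By compactness, $V$ is bounded away from one over all intervals with an endpoint in a given bounded set. This gives Assumption 2. If all thresholds stay within a fixed distance of $m_n$, then (16) also makes Theorem 1 directly applicable.

The Hilbert space setting includes online Gaussian process classification (Csató and Opper 2002) without sparsification. For example, consider a Matérn prior of smoothness $\nu>p/2$ on $[0,1]^p$. For $p/2<s<\nu$, it has finite trace on the Sobolev space of order $s$, where point evaluations are uniformly bounded.

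**Proposition 1** There is a universal $c>0$ with the following property. For every $d$ and every prior $\mathcal N(0,\operatorname{diag}(\sigma_1^2,\ldots,\sigma_d^2))$ with all $\sigma_i\le1$, some policy with binary observations and thresholds in $[-6,6]$ has

$$d_H^2(P,Q)\ge c\min(1,\operatorname{tr}\Sigma_0).$$

*Proof.* First let $d=1$, and use rule (2) for $N=\lceil\sigma^{-2}\rceil$ stages. The increments in (1) are at most $2\sigma^2$ in absolute value. Hence $|\mu_n|\le4$ and $|b_n|\le6$, and Azuma's inequality gives $\mathbf E_Q\theta^6\le C\sigma^6$. Since $w_n\le1$, we have $\alpha_n\ge\sigma^2/2$ for $n\le N$. So (3) gives $|\mathbf E_Q\theta^3|\ge c\sigma^4$, whereas $\mathbf E_P\theta^3=0$.

For any $F$, Cauchy-Schwarz gives

$$|\mathbf E_PF-\mathbf E_QF|\le d_H(P,Q)\,\big(2\mathbf E_PF^2+2\mathbf E_QF^2\big)^{1/2}.\tag{17}$$

Taking $F=\theta^3$ shows that $d_H^2\ge c\sigma^2$. For general $d$, apply this policy to each coordinate in turn. Both laws are products, and $1-d_H^2/2$ is multiplicative. Thus $1-d_H^2/2\le\exp(-c\operatorname{tr}\Sigma_0/2)$. ∎

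For this policy, $\sum_k\alpha_k^2\le2\operatorname{tr}\Sigma_0$, and $w_k$ is bounded below by a universal constant. The orders in Theorems 1 and 2 are therefore sharp in every dimension.

### 4.2 Planning With Approximate Beliefs

Let $F$ be a payoff depending on $\theta$ and the history, where the history also records any final selection. Fix any class of policies. The *loss* of a policy is the amount by which its value $\mathbf E_PF$ falls below the supremum over this class.

**Proposition 2** Suppose that Assumptions 1-2 hold, and consider a policy that maximizes $\mathbf E_QF$. If $0\le F\le1$, its loss is at most $2(C_M\operatorname{tr}\Sigma_0)^{1/2}$. If $|F|\le\|\theta-\mu_0\|$, its loss is at most $4C_M^{1/2}\operatorname{tr}\Sigma_0$.

*Proof.* The loss is at most twice the supremum of $|\mathbf E_PF-\mathbf E_QF|$ over policies. The first claim follows from Theorem 2. For the second, (5) shows that $\mathbf E\|\theta-\mu_0\|^2\le\operatorname{tr}\Sigma_0$ under both models, and we apply (17). ∎

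The first case includes the probability of correct selection, for any budget or stopping rule. The second includes the value of the selected alternative and the normalized discounted reward of a bandit, measured from a common prior mean. For a fixed number of independent alternatives with variance $\sigma^2$, the value of perfect information is of order $\sigma$. The loss from approximate planning is $O(\sigma^2)$, uniformly in the budget and the discount factor.

### 4.3 Learning From An Arbitrary Prior

Now let the initial belief be a finite normal mixture $\sum_ip_iq_0^i$. Update each component by (4), multiply its weight by its predictive density $Z_n^i$, and renormalize. This is the moment-matching form of the Gaussian sum filter (Alspach and Sorenson 1972; Erol et al. 2016). Define $q_n$ and $Q_n$ from this filter, and define $\pi_n$ and $P_n$ from a true prior $\pi_0$.

**Proposition 3** Suppose that Assumptions 1-2 hold, and that $\pi_0$ is absolutely continuous with respect to a nondegenerate normal law on $\mathcal H$. In $\mathbb R^d$, this means any prior with a density. For every $\varepsilon>0$ there is a finite normal mixture such that, for every policy and every $\delta>0$,

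$$\sup_{n\le\infty}d_{TV}(P_n,Q_n)\le\varepsilon,\qquad P\Big(\sup_{n<\infty}d_{TV}(\pi_n,q_n)>\delta\Big)\le\frac{2\varepsilon}{\delta}.$$

In particular, optimal planning with this mixture loses at most $2\varepsilon$ for every payoff in $[0,1]$.

*Proof.* Let $\Gamma$ be the dominating normal law, with mean $z$, and work in an eigenbasis of its covariance. Let $\pi^J$ be the law of the first $J$ coordinates under $\pi_0$, and let $\Gamma^J$ be the law of the remaining coordinates under $\Gamma$. Martingale convergence, applied to $d\pi_0/d\Gamma$, shows that $\pi^J\otimes\Gamma^J\to\pi_0$ in total variation.

Choose $R$ with $\pi_0(\|\theta\|>R)\le\varepsilon/8$, and set $M=R+\|z\|+1$. We make four approximations, each costing at most $\varepsilon/8$ in total variation:

1. Replace $\pi_0$ by $\pi^J\otimes\Gamma^J$, with $J$ large enough that the covariance of $\Gamma^J$ has trace at most $\varepsilon^2/(8C_M)$.
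2. Condition $\pi^J$ on the ball of radius $R$.
3. Convolve the result with $\mathcal N(0,\sigma^2I_J)$, with $\sigma$ small enough that $J\sigma^2\le\varepsilon^2/(8C_M)$. The cost tends to zero with $\sigma$ because $\pi^J$ has a density.
4. Round the centers of this convolution to a sufficiently fine finite subset of the ball.

The result is a finite normal mixture within $\varepsilon/2$ of $\pi_0$. Each component has mean of norm at most $M-1$ and trace at most $\varepsilon^2/(4C_M)$.

Let $P_n^i,Q_n^i$ be the two models started from component $i$. The policy may depend on all the components, but it is still a function of the history. Theorem 2 therefore gives $d_{TV}(P_n^i,Q_n^i)\le\varepsilon/2$. The weight of component $i$ at stage $n$ is proportional to $p_i\prod_{k\le n}Z_k^i$, so $Q_n=\sum_ip_iQ_n^i$. Also, $\sum_ip_iP_n^i$ is within $\varepsilon/2$ of $P_n$. This proves the first bound.

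For finite $n$, the triangle inequality gives $\mathbf E_Pd_{TV}(\pi_n,q_n)\le2d_{TV}(P_n,Q_n)\le2\varepsilon$. Apply this to the policy stopped at the first time $T$ with $d_{TV}(\pi_T,q_T)>\delta$. It follows that $\delta P(T\le n)\le2\varepsilon$, and we let $n\to\infty$. ∎

For a compactly supported Lipschitz density on $\mathbb R^d$, we may take $\sigma$ of order $\varepsilon$ and a mesh of order $\varepsilon^2$. This uses $O(\varepsilon^{-2d})$ components, regardless of the number of observations.

### 4.4 Ranking And Selection With Correlated Beliefs

Consider the model of Section 4.1 with every $x(a)$ a coordinate vector in $\mathbb R^d$. Each decision samples one alternative, and the normal prior may have any size and any correlations.

**Proposition 4** For every policy, the laws of the infinite history under $P$ and $Q$ have the same null sets. If every alternative is sampled infinitely often with probability one under either model, then $P_\infty$ and $Q_\infty$ are equivalent, and $\mu_n\to\theta$ and $d_{TV}(\pi_n,q_n)\to0$ almost surely.

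*Proof.* We first prove consistency on the event that every alternative is sampled infinitely often, using the gradient-plus-bias decomposition of Chen and Ryzhov (2016). Fix $\theta$, and let constants depend on it. Write $\mathbf E_n$ for the true expectation given $(\theta,h_{n-1},a_n)$. Let $i$ be the alternative sampled at stage $n$, and put $e=m_n-\theta_i$.

Both unbounded cells have probability bounded below. For any $u$, at least one of them does not contain $u$ in its interior. The function $V$ is bounded away from one on half-lines that do not contain zero in their interior. Hence $\mathbf E_n\ell_n''(u)\ge c$ for all $u$, and (16) gives $\mathbf E_nw_n\ge c$.

Integration by parts gives $g_n=-\tilde q_n(\ell_n')$, so $|g_n+\ell_n'(m_n+\alpha_ng_n)|\le\sqrt{\alpha_n}$. Since $\ell_n'$ is nondecreasing and 1-Lipschitz,

$$|g_n|\le|\ell_n'(m_n)|+\sqrt{\alpha_n},\qquad|g_n+\ell_n'(m_n)|\le C\sqrt{\alpha_n}\,\big(1+|\ell_n'(m_n)|\big).$$

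The score $\ell_n'(\theta_i)$ has mean zero and variance at most one. It follows that

$$e\,\mathbf E_ng_n\le-ce^2+C\sqrt{\alpha_n}(1+e^2),\qquad\mathbf E_ng_n^2\le C(1+e^2).\tag{18}$$

Write $\Sigma_n^{-1}=B_n+A$, where $B_n$ is diagonal and $A$ is the off-diagonal part of $\Sigma_0^{-1}$. Define

$$\zeta_n=B_n^{-1}\Sigma_n^{-1}(\mu_n-\theta),\qquad s_n=1/(B_{n-1})_{ii}.$$

The matrices $\Sigma_nB_n=I-\Sigma_nA$ are uniformly bounded. Therefore

$$\|\mu_n-\theta\|\le C\|\zeta_n\|,\qquad\alpha_n\le Cs_n,\qquad|e-\zeta_{n-1,i}|\le Cs_n\|\zeta_{n-1}\|.$$

By (4), only coordinate $i$ of $\zeta$ changes at stage $n$, and

$$\zeta_{n,i}-\zeta_{n-1,i}=\frac{(1+w_n\alpha_n)g_n+w_n(e-\zeta_{n-1,i})}{1/s_n+w_n}=s_ng_n+O\big(s_n^2(|g_n|+\|\zeta_{n-1}\|)\big).$$

Combining this with (18) yields

$$\mathbf E_n\zeta_{n,i}^2\le\zeta_{n-1,i}^2-cs_n\zeta_{n-1,i}^2+Cs_n^{3/2}\big(1+\|\zeta_{n-1}\|^2\big).\tag{19}$$

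We have $0\le w_n\le1$ and $\mathbf E_nw_n\ge c$. By the martingale strong law, $(B_n)_{ii}$ grows linearly in the number of samples of alternative $i$. Thus $\sum_ns_n^{3/2}<\infty$ almost surely, while $\sum s_n$ diverges along the samples of any alternative that is chosen infinitely often.

The theorem of Robbins and Siegmund (1971) states that a nonnegative adapted sequence with $\mathbf E_nX_n\le X_{n-1}+\epsilon_n(1+X_{n-1})-\epsilon_n'$ converges, and $\sum\epsilon'_n<\infty$, whenever $\epsilon_n,\epsilon_n'$ are nonnegative and predictable and $\sum\epsilon_n<\infty$ almost surely. By (19), it applies first to $\|\zeta_n\|^2$, which is therefore bounded, and then to each $\zeta_{n,i}^2$. If every alternative is sampled infinitely often, we conclude that $\zeta_n\to0$, so $\mu_n\to\theta$. Also $\Sigma_n\to0$. By Theorem 3, $Q$-null sets of such histories are $P$-null.

For a general policy, fix $N$ and $S\subseteq\{1,\ldots,d\}$. Consider the event that, after stage $N$, only alternatives in $S$ are sampled, each infinitely often. Given $h_N$, the marginal belief about $\theta_S$ follows (4) in $\mathbb R^S$ until the policy leaves $S$. Apply the preceding conclusion to this smaller problem, stopping if the policy leaves $S$. The case $S=\emptyset$ is immediate.

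The conclusion is unchanged if the exact model restarts from $\pi_N$ instead of $q_N$, since these laws are equivalent. The two laws of $h_N$ are also equivalent, by (8). The countably many events indexed by $(N,S)$ cover all histories, so $P\ll Q$ on $\mathcal F_\infty$. Theorem 2 gives the reverse relation, and Theorem 3 gives the remaining claims. ∎

Consistency proofs for Bayesian sampling policies commonly use the martingale property of the beliefs (Frazier and Powell 2011). For moment-matched means, that property holds under $Q$ but generally fails under $P$. By Proposition 4, any almost sure statement about the sampling process that is proved under $Q$ also holds in the true model.

## 5 CONCLUSION

The sum of squared stepsizes, which appears in stochastic approximation as a convergence condition, also bounds the relative entropy between the approximate and exact Bayesian models. This gives a sharp comparison of the two models that is uniform over policies, horizons and dimensions. It justifies planning with a single normal belief when the prior is narrow, and with a fixed finite mixture for any prior density. In finite dimensions, consistency of the approximate belief is already enough to make it asymptotically exact.

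The results require full covariance updates and a log-concave likelihood that depends on one linear feature of the parameter. They do not cover the diagonal TrueSkill update or the beta model in Chen and Ryzhov (2016). For a wide normal prior and general features, we do not claim that every policy is consistent with probability one. Payoffs dominated by rare events, such as undiscounted cumulative regret, would require tail bounds on the likelihood ratio beyond those proved here.
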